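\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
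\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}

\title{Convergence of the quantile subspace constrained\\
Kaczmarz method by counting vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lok and Rebrova that the quantile
subspace constrained randomized Kaczmarz method converges linearly on
Gaussian-like systems in which a constant fraction of the measurements is
arbitrarily corrupted. The main difficulty is to exclude a direction that is
nearly orthogonal to many rows. Such a direction can be moved to a vertex of a
polytope cut out by the rows themselves, and a union bound over the possible
vertices then rules it out. The proof uses no nets, no Bernstein inequality, and
no quoted results on random matrices. It also gives more: the rows need not be
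centered or isotropic, and for the quantile $q$, any fixed effective aspect
ratio above $1/q$ is enough.
\end{abstract}

\section{Introduction}\label{sec:intro}

Large systems of linear equations $\bA\bx=\bb$ are often solved by visiting one
equation at a time. The \emph{randomized Kaczmarz (RK) method} draws an equation
with probability proportional to the squared norm of its row and moves to the
nearest point that satisfies it. Strohmer and Vershynin~\cite{SV09} proved that
on a consistent system of full column rank, each step multiplies the mean
squared error by at most $1-\sigma_{\min}(\bA)^2/\norm{\bA}_F^2$. A single wrong
entry of $\bb$ can destroy this convergence. The \emph{QuantileRK method} of
Haddock, Needell, Rebrova and Swartworth~\cite{HNRS22} restores it by drawing
only among the equations with small residuals.

Lok and Rebrova~\cite{LR24} introduced \emph{subspace constrained} versions of
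both methods, SCRK and QuantileSCRK, whose iterates satisfy a trusted block of
equations at all times. Their main result says that QuantileSCRK converges on
corrupted Gaussian-like systems, at a rate determined by the dimension that the
trusted block leaves free.

In this paper, we prove that result from one identity and three elementary
lemmas. The main simplification is to \emph{test the matrix on finitely many
points determined by its own rows}. A convex function on a polytope attains its
maximum at a vertex, so this reduction leaves no approximation error to control.

\subsection{Setup and notation}\label{subsec:setup}

Let $\bA\in\reals^{m\times n}$ have rows $\ba_1,\dots,\ba_m$, and let
$\bb=\bA\bx^*$. The row indices are split into a trusted set $I_0$ of size
$m_0<n$ and its complement $I_1$. An index set used as a subscript selects rows
or entries. We put
\[
  N=m-m_0,\qquad \cV=\operatorname{Null}(\bA_{I_0}),\qquad d=\dim\cV,\qquad
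  \bM=\bA_{I_1}\bP,
\]
where $\bP$ is the orthogonal projector onto $\cV$. The observed vector
$\widetilde{\bb}$ agrees with $\bb$ outside an unknown set $\cC\subseteq I_1$ and
is arbitrary on $\cC$. The corrupted fraction is $\beta=|\cC|/N$.

We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for
the Frobenius norm, and $\sigma_{\min}^+$ for the least non-zero singular value. A
random vector $\ba$ is \emph{$K$-subgaussian} if
$\E\exp(\ip{\ba}{\bu}^2/K^2)\le2$ for every unit vector $\bu$. Expectations of
iterates are taken over the choices of the algorithm with $\bA$ fixed, and $\E_k$
conditions on the first $k$ choices.

\subsection{Methods and main results}\label{subsec:results}

QuantileSCRK with parameter $q\in(0,1]$ starts from a solution $\bx^0$ of
$\bA_{I_0}\bx=\bb_{I_0}$ (in~\cite{LR24}, the one of least norm) and repeats the
following steps.
\begin{enumerate}[(1)]
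\item Compute $r_j=\ip{\ba_j}{\bx^k}-\widetilde b_j$ for $j\in I_1$. Let $\gamma$
be the $\lceil qN\rceil$th smallest of the numbers $|r_j|$, and let
$J=\{j\in I_1:|r_j|\le\gamma\}$.
\item Draw $j\in J$ with probability proportional to $\norm{\bP\ba_j}^2$, and set
\begin{equation}\label{eq:update}
  \bx^{k+1}=\bx^k-\frac{r_j}{\norm{\bP\ba_j}^2}\,\bP\ba_j .
\end{equation}
\end{enumerate}
If all the weights in (2) vanish, the iterate stays where it is. SCRK is the case
$q=1$. Ties are allowed: the convergence proof uses only that at least $qN$ of
the $|r_j|$ are at most $\gamma$, and that at least $(1-q)N$ of them are at least
$\gamma$.

The random model of~\cite{LR24} fixes $\bA_{I_0}$ and makes two assumptions on the
other rows.
\begin{enumerate}[label=\textbf{A\arabic*.},ref=A\arabic*,leftmargin=*]
\item\label{A1} The vectors $\ba_j$, $j\in I_1$, are independent and
$K$-subgaussian, with mean zero and identity covariance.
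\item\label{A2} For each $j\in I_1$, either $\ba_j$ has a log-concave density, or
its coordinates are independent with densities bounded by one.\footnote{This is
the normalization adopted in~\cite{LR24}. A bound $D$ in place of one only changes
the constant $\theta$ below to $2\max\{1,\sqrt2D\}$.}
\end{enumerate}

\begin{theorem}[{\cite[Theorem~4.1]{LR24}}]\label{thm:LR}
Let $\bA_{I_0}$ be any fixed matrix of rank $m_0$, let $\bA_{I_1}$
satisfy~\ref{A1} and~\ref{A2}, and let $q\in(0,1)$. There are
$\beta_0\in(0,1)$, $R\ge1$ and $c_1,c_2>0$, depending only on $q$ and $K$, with
the following property. If $m-m_0\ge R(n-m_0)$ and $\beta\le\beta_0$, then outside
an event of probability at most $6e^{-c_1(m-m_0)}$, QuantileSCRK satisfies
\[
  \E\norm{\bx^k-\bx^*}^2\le\Big(1-\frac{c_2}{n-m_0}\Big)^k\norm{\bx^0-\bx^*}^2
  \qquad\text{for all }k\ge0.
\]
\end{theorem}

Our argument needs only two properties of one-dimensional marginals. For some
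$K,\theta\ge1$, every $j\in I_1$ and every unit vector $\bu\in\cV$, we require
\begin{align}
  \E\exp\big(\ip{\ba_j}{\bu}^2/K^2\big)&\le2,\label{eq:tail}\\
  \Prob\big(|\ip{\ba_j}{\bu}|\le t\big)&\le\theta t
  \quad\text{for all }t>0.\label{eq:smallball}
\end{align}
It yields the following stronger statement.

\begin{theorem}\label{thm:main}
Let $\bA_{I_0}$ be fixed, and let the rows of $\bA_{I_1}$ be independent and
satisfy~\eqref{eq:tail} and~\eqref{eq:smallball}. For any $q\in(0,1)$ and $R>1/q$,
there are $\beta_0,c\in(0,1)$, depending only on $q,R,K,\theta$, with the following
property. If $N\ge Rd$, then with probability at least $1-2e^{-N}$, QuantileSCRK
satisfies
\begin{equation}\label{eq:rate}
  \E\norm{\bx^k-\bx^*}^2\le\Big(1-\frac cd\Big)^k\norm{\bx^0-\bx^*}^2
  \qquad\text{for all }k\ge0,
\end{equation}
simultaneously for all $\bx^*$, all $\bx^0\in\bx^*+\cV$, and all corruptions with
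$\beta\le\beta_0$.
\end{theorem}

Theorem~\ref{thm:main} is proved from first principles. To deduce
Theorem~\ref{thm:LR}, we quote two bounds on one-dimensional densities that
turn~\ref{A2} into~\eqref{eq:smallball}. The original proof relies on the
literature for the same step.

\begin{remark}[Rank of the trusted block]
The statement in~\cite{LR24} calls $\bA_{I_0}$ arbitrary, while its proof takes
$d=n-m_0$. We have made this convention explicit, because it is needed. Suppose
that $\bA_{I_0}=\mathbf0$, $m_0=n-1$, and $\bA_{I_1}$ is standard Gaussian with $N$
of order $n$. With high probability, an uncorrupted step then removes only a
fraction $O(\log n/n)$ of the squared norm of a fixed initial error, although
$n-m_0=1$. Theorem~\ref{thm:main} covers blocks of every rank, with
$d=n-\operatorname{rank}\bA_{I_0}$.
\end{remark}

\subsection{Organization}

Section~\ref{sec:related} compares the proof with earlier ones and credits its
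ingredients. Section~\ref{sec:scrk} computes the effect of one step and recovers
the convergence theorem for SCRK. Section~\ref{sec:quantile} proves
Theorems~\ref{thm:LR} and~\ref{thm:main}, and Section~\ref{sec:conclusion}
concludes.

\section{Related works}\label{sec:related}

\paragraph{Corrupted linear systems}
Convergence of QuantileRK on tall random matrices was first proved
in~\cite{HNRS22}. Steinerberger~\cite{Ste23} gave a deterministic criterion in
terms of the operator norm and the least singular value over all row submatrices
of a given size. Such criteria remain in use, for instance in the recent work of
Shvaiko and Rebrova~\cite{SR26}. Our Lemma~\ref{lem:deterministic} is a condensed
form of Steinerberger's argument: the bound on the quantile and the use of
Cauchy--Schwarz on the corrupted rows come from~\cite[Lemmas~1 and~2]{Ste23}.
Expansions of the one-step error as a sum over rows, like our
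Lemma~\ref{lem:step}, also appear in~\cite{SR26,CCH+26}. For extensions of the
subspace constraint to other solvers, see~\cite{SQHX26}.

\paragraph{Row submatrices of random matrices}
The only earlier proof of Theorem~\ref{thm:LR} that we know of is the original
one. It combines Steinerberger's criterion with three estimates.
\begin{enumerate}[(i)]
\item A lower bound on the singular values of all large row submatrices
\cite[Lemma~4.3]{LR24}, adapted from~\cite{HNRS22}. This uses a fine net, a
Chernoff bound at each net point, and an operator norm bound to pass from the net
to the sphere.
\item An upper bound on the Frobenius norms of these submatrices
\cite[Section~3.4.1 and Lemma~4.4]{LR24}. This uses a second net, Bernstein's
inequality, and a union bound over subsets.
\item The singular value theorem for matrices with subgaussian rows, quoted
from~\cite[Theorem~4.6.1]{Ver18}.
\end{enumerate}
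We replace (i) by a single union bound (Lemma~\ref{lem:vertex}), which involves no
tail assumption. Estimate (ii) is avoided by the inequality
$\norm{\bM}_F^2\le d\norm{\bM}^2$. Of (iii) we need only a crude and well-known
upper bound, which we prove by a direct use of the volume comparison behind the
usual covering estimates (Lemma~\ref{lem:norm}).

There are other routes to lower bounds like (i). The small-ball method of
Koltchinskii and Mendelson~\cite{KM15} also avoids tail assumptions, using
empirical process theory. Wang~\cite{Wan18} bounds all row submatrices of any
fixed aspect ratio above one for Gaussian matrices, and Colbrook and
Stepaniants~\cite{CS26} study Steinerberger's singular value for random unit rows.

\paragraph{Random polytopes}
Union bounds over the faces of a random polytope are familiar in convex geometry;
see Klartag and Kozma~\cite{KK09}. The closest precedent for
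Lemma~\ref{lem:vertex} is due to Alonso-Guti\'errez~\cite[Lemma~3.1]{Alo08}, who
bounds the inradius of the symmetric convex hull of random points on the sphere
by running over its possible facets. We use the polar form of that argument, for
all large subsets of the rows at once. The same principle underlies the sample
compression bounds of Littlestone and Warmuth~\cite{LW86}. Our contribution is the
observation that this count supplies the lower bound needed by quantile Kaczmarz
methods, and does so down to the aspect ratio $1/q$.

\section{Analysis of the SCRK method}\label{sec:scrk}

The initial error and all the increments in~\eqref{eq:update} lie in $\cV$.
Throughout the analysis of a step, we write
\[
  \bz=\bx^k-\bx^*\in\cV,\qquad \bs=\bM\bz .
\]
Thus $s_j=\ip{\bP\ba_j}{\bz}=\ip{\ba_j}{\bz}$, and $r_j=s_j$ whenever
$j\notin\cC$. The following computation holds for every $q$, with or without
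corruptions.

\begin{lemma}\label{lem:step}
If $\bM_J\ne\mathbf0$, then
\begin{equation}\label{eq:step}
  \E_k\norm{\bx^{k+1}-\bx^*}^2
  \le\norm{\bz}^2-\frac1{\norm{\bM_J}_F^2}\sum_{j\in J}(2r_js_j-r_j^2).
\end{equation}
\end{lemma}

\begin{proof}
A row $j\in J$ with $\bP\ba_j\ne\mathbf0$ is drawn with probability
$\norm{\bP\ba_j}^2/\norm{\bM_J}_F^2$. By~\eqref{eq:update}, it gives the squared
error $\norm{\bz}^2-(2r_js_j-r_j^2)/\norm{\bP\ba_j}^2$. Averaging
gives~\eqref{eq:step} as an identity, with the sum restricted to these rows. Any
other row has $s_j=0$, so including it cannot decrease the right-hand side.
\end{proof}

Without corruptions, this is the computation of~\cite{SV09} carried out in $\cV$,
and it gives the basic convergence theorem for SCRK.

\begin{corollary}[{\cite[Theorem~1.1]{LR24}}]
If $\bA$ has full column rank and $\cC=\emptyset$, then SCRK satisfies
$\E\norm{\bx^k-\bx^*}^2\le
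\big(1-\sigma_{\min}^+(\bM)^2/\norm{\bM}_F^2\big)^k\norm{\bx^0-\bx^*}^2$.
\end{corollary}

\begin{proof}
Here $J=I_1$ and $\br=\bs$, so the sum in~\eqref{eq:step} is $\norm{\bM\bz}^2$. The
matrix $\bM$ vanishes on $\cV^\perp$, and it is injective on $\cV$ because $\bA$ is
injective. Hence $\norm{\bM\bz}\ge\sigma_{\min}^+(\bM)\norm{\bz}$, and the claim
follows by induction on $k$.
\end{proof}

\section{Analysis of the QuantileSCRK algorithm}\label{sec:quantile}

Convergence will follow from two properties of the matrix, with parameters
$\delta,t,L>0$.
\begin{enumerate}[label=\textbf{P\arabic*.},ref=P\arabic*,leftmargin=*]
\item\label{P1} For every unit vector $\bu\in\cV$, fewer than $d+\delta N$ indices
$j\in I_1$ satisfy $|\ip{\ba_j}{\bu}|\le t$.
\item\label{P2} $\norm{\bM}\le L\sqrt N$.
\end{enumerate}
We first show that they suffice, and then that each fails with probability at
most $e^{-N}$.

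\subsection{A deterministic condition for convergence}

\begin{lemma}\label{lem:deterministic}
Assume~\ref{P1} and~\ref{P2}, and let $c=\delta t^2/(2L^2)$. If
\[
  c\le1,\qquad \frac dN+3\delta\le q\le1-2\delta,\qquad
  \beta\le\frac{\delta c^2}{9},
\]
then~\eqref{eq:rate} holds.
\end{lemma}

\begin{proof}
Note that $\beta\le\delta$. At least $(1-q)N\ge2\delta N$ indices have
$|r_j|\ge\gamma$, and at least $\delta N$ of them are uncorrupted. Therefore
$\delta N\gamma^2\le\norm{\bs}^2$. If $\bz=\mathbf0$, then $\gamma=0$ and the
iterate stays at $\bx^*$, so assume that $\bz\ne\mathbf0$.

On the corrupted part $S=J\cap\cC$, we have
$\norm{\br_S}\le\gamma\sqrt{\beta N}\le(c/3)\norm{\bs}$. By Cauchy--Schwarz
and~\ref{P2},
\[
  \sum_{j\in S}(2r_js_j-r_j^2)\ge-\Big(\frac{2c}3+\frac{c^2}9\Big)\norm{\bs}^2
  \ge-cL^2N\norm{\bz}^2 .
\]
By~\ref{P1}, at least $qN-\beta N-(d+\delta N)\ge\delta N$ indices in
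$J\setminus\cC$ have $|s_j|>t\norm{\bz}$. In particular $\bM_J\ne\mathbf0$, and
\[
  \sum_{j\in J\setminus\cC}(2r_js_j-r_j^2)=\sum_{j\in J\setminus\cC}s_j^2
  \ge\delta Nt^2\norm{\bz}^2=2cL^2N\norm{\bz}^2 .
\]
Thus the sum in~\eqref{eq:step} is at least $cL^2N\norm{\bz}^2$. Since $\bM$ has
rank at most $d$, we also have $\norm{\bM_J}_F^2\le\norm{\bM}_F^2\le dL^2N$. Hence
$\E_k\norm{\bx^{k+1}-\bx^*}^2\le(1-c/d)\norm{\bz}^2$, and~\eqref{eq:rate} follows
by induction.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:LR} and~\ref{thm:main}}

In this subsection, the rows $\ba_j$, $j\in I_1$, are independent and $N\ge d$. The
next lemma is the heart of the proof.

\begin{lemma}\label{lem:vertex}
Assume~\eqref{eq:smallball}, and let $\delta>0$. Then~\ref{P1} holds for
$t=(4e)^{-1/\delta}/\theta$ with probability at least $1-e^{-N}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:smallball}, each $\bP\ba_j$ lies in a given proper subspace of $\cV$
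with probability zero. By independence, almost surely any $d$ of these vectors
form a basis of $\cV$. So for each set $B\subseteq I_1$ of size $d$ and each
$\varepsilon\in\{-1,1\}^B$, there is a unique $\bw_{B,\varepsilon}\in\cV$ with
\[
  \ip{\ba_j}{\bw_{B,\varepsilon}}=\varepsilon_jt\qquad\text{for all }j\in B.
\]
This point depends only on the rows in $B$.

Let $\ell=\lceil\delta N\rceil$. If~\ref{P1} fails, then for some $T\subseteq I_1$
of size $d+\ell$, the polytope
\[
  \{\bw\in\cV:|\ip{\ba_j}{\bw}|\le t\text{ for all }j\in T\}
\]
contains a unit vector. It is bounded, since the $\bP\ba_j$ with $j\in T$ span
$\cV$. It is therefore the convex hull of its vertices, one of which must have norm
at least one. At a vertex, at least $d$ of the constraints are equalities. Hence,
for some $B\subseteq T$ of size $d$ and some $\varepsilon$,
\begin{equation}\label{eq:witness}
  \norm{\bw_{B,\varepsilon}}\ge1\qquad\text{and}\qquad
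  |\ip{\ba_j}{\bw_{B,\varepsilon}}|\le t\quad\text{for all }j\in T\setminus B .
\end{equation}

Now fix a triple $(T,B,\varepsilon)$ and condition on the rows in $B$, which fixes
$\bw_{B,\varepsilon}$. If its norm is at least one, we apply~\eqref{eq:smallball}
in its direction to each of the $\ell$ independent rows in $T\setminus B$. This
shows that~\eqref{eq:witness} has probability at most $(\theta t)^\ell$.

A triple is specified by giving each index one of four labels: outside $T$, in
$T\setminus B$, in $B$ with sign $+$, or in $B$ with sign $-$. So there are at most
$4^N$ triples, and~\ref{P1} fails with probability at most
$4^N(\theta t)^{\ell}\le4^N(4e)^{-N}=e^{-N}$.
\end{proof}

\begin{lemma}\label{lem:norm}
Assume~\eqref{eq:tail}. Then~\ref{P2} holds for $L=4K$ with probability at least
$1-e^{-N}$.
\end{lemma}

\begin{proof}
Let $F$ be the average of $\exp(\norm{\bM\by}^2/K^2)$ over $\by$ in the unit ball of
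$\cV$. By independence, \eqref{eq:tail} and Fubini's theorem, $\E F\le2^N$.

Choose a unit vector $\bv\in\cV$ with $\norm{\bM\bv}=\norm{\bM}$. The ball in $\cV$
with center $3\bv/4$ and radius $1/4$ lies in the unit ball and has a fraction
$4^{-d}$ of its volume. On this ball, $\norm{\bM\by}\ge\norm{\bM}/2$ by the triangle
inequality. Hence $\norm{\bM}>4K\sqrt N$ forces $F\ge4^{-d}e^{4N}$. By Markov's
inequality, this has probability at most
$2^N4^de^{-4N}\le(8/e^4)^N\le e^{-N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
  \delta=\min\Big\{\frac{q-1/R}3,\frac{1-q}2\Big\},\qquad
  t=\frac{(4e)^{-1/\delta}}\theta,\qquad
  c=\frac{\delta t^2}{32K^2},\qquad
  \beta_0=\frac{\delta c^2}9 .
\]
By Lemmas~\ref{lem:vertex} and~\ref{lem:norm}, both~\ref{P1} and~\ref{P2} (with
$L=4K$) hold with probability at least $1-2e^{-N}$. This event depends on the
matrix alone. On it, since $c<1$ and $d/N\le1/R$, Lemma~\ref{lem:deterministic}
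applies to every $\bx^*$, every $\bx^0\in\bx^*+\cV$, and every corruption with
$\beta\le\beta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LR}]
Assumption~\ref{A1} contains~\eqref{eq:tail}, where we may take $K\ge1$.
For~\eqref{eq:smallball}, we use the following two facts about a unit vector $\bu$.
\begin{enumerate}[(i)]
\item If $\ba$ has independent coordinates with densities at most $D$, then
$\ip{\ba}{\bu}$ has density at most $\sqrt2D$ \cite[Theorem~1.2]{RV15}.
\item If $\ba$ is log-concave, then so is $\ip{\ba}{\bu}$, and a log-concave density
on $\reals$ with mean zero and variance one is at most one
\cite[Theorem~5.1 and Lemma~5.5]{LV07}.
\end{enumerate}
Thus~\ref{A1} and~\ref{A2} give~\eqref{eq:smallball} with $\theta=2\sqrt2$. Since
$d=n-m_0$, Theorem~\ref{thm:main} with $R=2/q$ gives the claim, with $c_1=1$ and
$c_2=c$.
\end{proof}

The two remarks below concern the quality of the bounds and are not needed for the
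proofs.

\begin{remark}[Aspect ratio]
Theorem~\ref{thm:main} is false for every $1\le R<1/q$. Take $N=\lceil Rd\rceil$
with $d$ so large that $\lceil qN\rceil<d$. Whatever the matrix, some non-zero
$\bx^*\in\cV$ is orthogonal to $\lceil qN\rceil$ rows of $\bA_{I_1}$. Starting from
$\bx^0=\mathbf0$ with no corruptions, we get $\gamma=0$, and the method never
moves. So the threshold $1/q$ is sharp for a guarantee that is uniform in $\bx^*$.
\end{remark}

\begin{remark}[Size of the constants]
The count $4^N$ makes $c$ and $\beta_0$ exponentially small in $1/\delta$, whereas
the net argument gives polynomial dependence on $q$ and $1-q$ for sufficiently tall
systems. A finer count also gives polynomial dependence there. Let
$\delta=\min\{q/4,(1-q)/2\}$ and $N\ge d/\delta$. Then $h=d+\ell$ satisfies
$\delta N\le h\le2\ell$, so the number of triples in Lemma~\ref{lem:vertex} is at
most
\[
  \binom Nh3^h\le(3eN/h)^h\le(3e/\delta)^{2\ell}.
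\]
With $t=\delta^2/(9e^3\theta)$, property~\ref{P1} therefore fails with probability
at most $e^{-\delta N}$, and Lemma~\ref{lem:deterministic} applies as before.
\end{remark}

\section{Conclusion and future directions}\label{sec:conclusion}

We derived the convergence of QuantileSCRK from an operator norm bound and a count
of the vertices of random polytopes. The two assumptions on the rows play separate
roles: light tails give the norm bound, and anti-concentration makes each possible
large vertex unlikely. The argument also identifies $1/q$ as the critical effective
aspect ratio for uniform convergence.

The corruption level $\beta_0$ that we obtain is very small, and far below what the
method tolerates in the experiments of~\cite{LR24}. We do not determine the largest
admissible level as a function of $q$ and $N/d$. Its behavior as $N/d$ decreases to
$1/q$ would be a natural first case to study.

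\end{document}
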